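\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Square-Root Barrier for Selecting Explicit Features\\ from Multiple Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel predictor is cheap to evaluate when it uses few coordinates of an explicit feature map. Shahrampour and Tarokh proposed to select these coordinates greedily, and suggested that for a sparse model their number can be poly-logarithmic in the sample size $N$. We determine how far this method, or any efficient replacement, can go. For a $k$-sparse model and excess risk $\eps\le 1/k$, greedy selection needs $O(\sqrt{k/\eps})$ features. Our main result is that the exponent is optimal among all efficient learners, for every polynomial relation between $k$ and $1/\eps$, unless NP has randomized quasi-polynomial algorithms. At accuracy $N^{-1/2}$, the attainable dependence on $N$ is therefore $N^{1/4}$, although exhaustive search needs only $k$ features. The result covers quadratic and logistic losses, and linear, polynomial and Gaussian kernels and their combinations. It rests on a quantitatively robust hardness theorem for sparse solutions of real linear systems.
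\end{abstract}

\section{Introduction}
Explicit feature maps turn kernel learning into linear learning. The Gaussian kernel, for example, has a map made of weighted monomials \cite{cotter}. Such maps are long, and the cost of a prediction grows with the number of features retained. One would like to retain only those that the task needs.

Shahrampour and Tarokh \cite{st} address this with Multi Feature Greedy Approximation (MFGA). It pools the features of several kernels and repeatedly adds the one with the largest partial derivative of the empirical risk. Their bound has a term that decays exponentially in a power of the number $M$ of selected features. From it they infer that sparse models can be learned to accuracy $N^{-1/2}$ with poly-logarithmically many features. The speed of the decay, however, depends on a condition number that grows with the problem. This leaves open how many features are needed, and whether a better selection rule could deliver the poly-logarithmic count.

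We answer both questions. Since the kernel is bounded, the squared norms of all its features add up to at most a constant. A short argument based on this fact gives MFGA an optimization error of order $k/M^2$ on $k$-sparse models, with no condition number. We then prove that \emph{no efficient learner improves this rate by a polynomial factor}, under a standard worst-case assumption. This holds even for noiseless labels and a target that is exactly a sparse linear function.

Hardness of finding sparse solutions is well known, but a tight bound requires more. It must be hard to discard even a modest part of the variables, \emph{and} the error caused by discarding them must be nearly as large as the greedy guarantee permits. Our main technical result, Theorem \ref{thm-gap}, provides both. Section \ref{RL} compares it with earlier work, and Section \ref{example} gives an unconditional example for MFGA itself. All proofs are in the supplementary material.

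\section{Problem Formulation}
\paragraph{Preliminaries:} We write $[n]=\{1,\ldots,n\}$. For a set $J$ of coordinates, $z_J$ and $z_{\bar J}$ are the restrictions of a vector $z$ to $J$ and to its complement. A vector is $k$-sparse if it has at most $k$ nonzero entries. Quasi-polynomial in $n$ means $2^{(\log n)^{O(1)}}$.

\subsection{Sparse Models over Explicit Feature Maps}
The inputs lie on the unit sphere of $\R^d$. Given kernels $K_1,\ldots,K_P$ with explicit features $\phi_{p,m}$ and fixed convex weights $\nu_p$, we list the functions $\sqrt{\nu_p}\phi_{p,m}$ as a single sequence $(\phi_j)$ and put $f_\theta=\sum_j\theta_j\phi_j$. For a loss $L$, the risk is $R(f)=\E L(f(x),y)$, and $\widehat R$ is its empirical version on $N$ independent samples. We abbreviate $R(f_\theta)$ to $R(\theta)$.

\begin{definition}(sparse model)
A distribution is a $k$-sparse model if $R$ is minimized, over all functions, by $f^\star=f_{\theta^\star}$ for a $k$-sparse $\theta^\star$ with $\norm{\theta^\star}_2\le1$. The excess risk of $f$ is $R(f)-R(f^\star)$.
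\end{definition}

Our lower bound uses two such models. In \emph{noiseless regression}, $L(u,y)=(u-y)^2$ and $y=f^\star(x)$. In \emph{logistic regression}, $L(u,y)=\log(1+e^{-uy})$, and $y\in\{-1,1\}$ equals $1$ with probability $\psi(f^\star(x))$, where $\psi(u)=1/(1+e^{-u})$.

\begin{definition}(efficient learner)
An efficient learner is a randomized algorithm that receives $\eps$, a dimension $d\le1/\eps$, and access to samples. It runs in time quasi-polynomial in $1/\eps$, and lists the nonzero entries of a vector $\theta$ with $\norm{\theta}_2\le(1/\eps)^{O(1)}$. It reads real numbers to a precision of its choice, and must work however they are rounded.
\end{definition}

\subsection{Greedy Selection}
We use MFGA with a quadratic regularizer, as in the experiments of \cite{st}. Fix $M_0$ candidate features and let
$$F(\theta)=\widehat R(\theta)+\tfrac\lambda2\norm{\theta}_2^2,\qquad \theta\in\R^{M_0}.$$
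Start from $\theta^{(0)}=0$. At step $t\in[M]$, select an index $j$ maximizing $|\partial_jF(\theta^{(t-1)})|$, and let $\theta^{(t)}$ minimize $F$ over vectors supported on the indices selected so far.

\section{Theoretical Guarantees and Limits}
We first establish the rate that the lower bound has to match.

\begin{assumption}\label{A1}
The combined kernel is bounded: $\sum_j\phi_j(x)^2\le1$ for every input $x$.
\end{assumption}
\begin{assumption}\label{A2}
In its first argument, $L$ is convex, has a $\beta$-Lipschitz derivative, and is $G$-Lipschitz on $[-3,3]$.
\end{assumption}

\begin{proposition}\label{prop-upper}
Let Assumptions \ref{A1}--\ref{A2} hold, and consider a $k$-sparse model whose support is among the candidates. Let $\lambda=\eps/3$,
$$M\ge2\max\Big\{k,\sqrt{3\beta k/\eps}\Big\},\qquad N\ge(18G/\eps)^2\Big(1+\sqrt{\log(1/\eta)}\Big)^2.$$
With probability at least $1-\eta$, the output of MFGA has norm less than $3$ and excess risk at most $\eps$.
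\end{proposition}

Thus $O(k+\sqrt k\,N^{1/4})$ features give excess risk $O(N^{-1/2})$. The lower bound applies to maps whose features involve few input coordinates.

\begin{assumption}\label{A3}
A feature map is given for every $d$, and there are constants $c_1,c_2>0$, independent of $d$, such that on the unit sphere:
(i) the first-order functions $c_1x_1,\ldots,c_1x_d$ are among the features;
(ii) each $\phi_j$ is a function of $x_{S_j}$, for a set $S_j$ computable in polynomial time, and $\sum_{j:|S_j|>r}\phi_j(x)^2\le c_22^{-r}$ for all $r$ and $x$.
\end{assumption}

The linear kernel and the kernels $((1+\inn{x,x'})/2)^r$ of fixed degree satisfy Assumption \ref{A3} with their monomial features. So does the \emph{entire} Taylor map of a Gaussian kernel of fixed width $\sigma$. On the sphere its features are $e^{-1/(2\sigma^2)}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$. The squares of those of degree $r$ sum to $e^{-1/\sigma^2}\sigma^{-2r}/r!$, so $c_2=e^{1/\sigma^2}$ works. Fixed convex combinations of these kernels also qualify, and additive kernels \cite{vz} may be mixed in. We can now state the main result.

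\begin{theorem}\label{thm-main}
Let Assumptions \ref{A1} and \ref{A3} hold, and fix $\gamma\in(0,1)$ and $\delta>0$. Consider either noiseless or logistic regression. Suppose that, on every $k$-sparse model with $k\le\eps^{-\gamma}$ that is supported on first-order features, an efficient learner attains excess risk $\eps$ with probability at least $2/3$ using at most
$$\eps^{-\frac{1+\gamma}{2}+\delta}$$
features, for all small $\eps$. Then 3-SAT has a randomized quasi-polynomial algorithm with one-sided error.
\end{theorem}

On the same models, MFGA needs $O(\eps^{-(1+\gamma)/2})$ features, and any polynomial-size candidate set containing the first-order features will do. Its exponent is thus optimal for every $\gamma$, even against learners that may choose from the whole infinite map. Taking $\gamma$ small rules out every guarantee of the form
$$M\le k^{O(1)}d^{o(1)}\eps^{-1/2+\delta},\qquad\text{and hence}\qquad M\le k^{O(1)}d^{o(1)}N^{1/4-\delta}\ \text{ at accuracy }N^{-1/2}.$$
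The obstacle is computational. By the deviation bound \eqref{dev} below, minimizing $\widehat R$ over all $k$-sparse vectors in the unit ball attains excess risk $O(N^{-1/2})$ with $k$ features.

Theorem \ref{thm-main} is derived from the following statement about linear systems.

\begin{theorem}\label{thm-gap}
Fix an integer $a\ge1$. A deterministic quasi-polynomial algorithm maps a 3-CNF formula with $\ell$ clauses to an integer $Q\ge\ell$ and a rational linear system in $n=Q^{a+3}$ variables. Its solution set $\Ac\subset\R^n$ does not contain $0$, and:
\begin{enumerate}
\item If the formula is satisfiable, then $\Ac$ contains a $0/1$ vector with at most $Q^4$ ones.
\item Otherwise, $\norm{z_{\bar J}}_1\ge1/Q$ for every $z\in\Ac$ and every $J\subset[n]$ with $|J|<Q^a$.
\end{enumerate}
\end{theorem}

In terms of $n$, it is hard to distinguish a system with an $n^\delta$-sparse Boolean solution from one whose solutions all keep $\ell_1$ mass $n^{-\delta}$ outside their $n^{1-\delta}$ largest entries.

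The proof has two stages. The first assembles an assignment along a binary tree and records only hashes of its parts. Expansion forces every nearly sparse solution to be close to a combination of true assignments. This gives a gap of $W$ versus $W^a$ in sparsity, for a parameter $W$, with a loss of only $W$ in norm. However, the dimension is far larger than $W^a$. The second stage arranges copies of this system in a tree, in which the mass of a false solution must spread over about $W^a$ of the at most $W^{a+2}$ children at each step. After enough steps the initial dimension is negligible.

\begin{remark}
These results do not contradict the main theorem of \cite{st}. Its approximation term is no smaller in order than $\exp(-M\mu/\beta)$, where $\mu$ is the strong convexity constant of $\widehat R$. Under Assumption \ref{A1}, some candidate has empirical second moment at most $1/M_0$. Hence $\mu/\beta\le1/M_0$, and this exponential is at least $1/e$ for all $M\le M_0$. A regularizer adds $\lambda$ to $\mu$, but it also adds a bias of order $\lambda$ to the bound. What fails is the poly-logarithmic reading, which treats $\beta/\mu$ as a constant.
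\end{remark}

\begin{remark}
For quadratic loss, no polynomial decay of the sorted coefficients removes the barrier. Suppose $\eps^{-1/2+\delta}$ features could be selected efficiently whenever, for all $j\ge0$, the $\ell_2$ norm of $\theta^\star$ outside its $j$ largest entries is at most $(j+1)^{-s}$. Multiplying the labels in Theorem \ref{thm-main} by $\eps^{\gamma s}$ produces such a model. Learning it to accuracy $\eps^{1+2\gamma s}$ and scaling back would, for small $\gamma$, give a learner of the kind the theorem excludes.
\end{remark}

\begin{remark}
The hard distributions are worst-case, and their dimension is polynomial in $1/\eps$. We make no claim for fixed dimension. We also leave open whether NP $\neq$ RP suffices to exclude polynomial-time learners.
\end{remark}

\section{Related Literature}\label{RL}

{\bf Kernel approximation:} Explicit maps for Gaussian and additive kernels are developed in \cite{cotter,vz}. Without sparsity, $O(\sqrt N\log N)$ random features give accuracy $N^{-1/2}$ in ridge regression \cite{rr}. Ding, Tuo and Shahrampour \cite{dts} need about $N^{1/4}$ features for a special family of kernels, by designing the expansion. These are upper bounds for particular constructions.

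{\bf Greedy approximation:} For normalized dictionaries and $\ell_1$-bounded targets, orthogonal greedy selection has squared error $O(1/M)$ \cite{dt}, and faster rates hold for dictionaries of small entropy \cite{sx}. Proposition \ref{prop-upper} is a small refinement of the argument of Shalev-Shwartz, Srebro and Zhang \cite{ssz}, in which the curvature of each coordinate is tracked separately. Examples that mislead a greedy rule with distracting features, as in Section \ref{example}, are familiar \cite{dt,fkt}.

{\bf Hardness of sparse regression:} Natarajan \cite{nat} proved NP-hardness. Foster, Karloff and Thaler \cite{fkt} excluded a sparsity overhead of $2^{\log^{1-\delta}n}$, even with a large error, under essentially our complexity assumption. Lin, Mirrokni and Woodruff \cite{lmw} showed, under a Small-Set Expansion Hypothesis, that the overhead must be nearly linear in the condition number. Their instances have constant condition number, and so constant overhead. Bhattiprolu \cite{bh} obtained a factor $2^{\log^{1-\delta}n}$ for $\ell_1\to\ell_2$ distortion, a robust measure of sparsity.

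The closest result to Theorem \ref{thm-gap} is by Hair and Sahai \cite{hs}. Following work of OpenAI and of Song on the closest vector problem, they prove that the minimum distance of a code is NP-hard to approximate within $n^{1-\delta}$ over every field, including $\R$. Their reduction takes polynomial time, which ours does not. Their theorem counts nonzero entries and does not bound their size, so it does not give a risk bound for normalized features. The new content of Theorem \ref{thm-gap} is the mass $n^{-\delta}$ \emph{together with} the sparsity gap $n^{1-\delta}$. A fixed polynomial loss in either would weaken the exponent that our proof of Theorem \ref{thm-main} yields.

{\bf Proof techniques:} We use the expanders of Guruswami, Umans and Vadhan \cite{guv}. That expanders are invertible in $\ell_1$ on sparse vectors is due to Berinde et al.\ \cite{bgiks}. Lemma \ref{lem-inv}(b) adapts a closure argument from proof complexity \cite{ahi}. Tables of signed weights on partial assignments go back to \cite{dkrs}, and \cite{hs} also control cancellation in such tables through an expansion estimate. Our second stage is modeled on the lift of Lov\'asz and Schrijver \cite{ls}.

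\section{An Explicit Instance}\label{example}
Theorem \ref{thm-main} concerns an unknown support. The spectral error in \cite{st} measures the tail of $\theta^\star$ in a fixed order, so it vanishes when the leading features carry the target. A learner that knows this can simply keep those features. MFGA, however, can be slow even then.

Take the linear kernel, integers $1\le k\le M$, and $\tau=\sqrt k/(10M)$. Draw $i$ uniformly from $[2M]$ and set
$$x=\Big(\tfrac{\tau}{\sqrt k}\mathbf 1_k,\ \sqrt{1-\tau^2}\,e_i\Big)\in\R^{k+2M},\qquad y=\tau.$$
This is noiseless regression with $\theta^\star=(\mathbf 1_k/\sqrt k,0)$.

\begin{proposition}\label{prop-ex}
With probability at least $1-2Me^{-N/(16M)}$, for every $\lambda\ge0$, the excess risk of MFGA after $M$ steps on this instance is at least $k/(200M^2)$. All iterates lie inside the unit ball.
\end{proposition}

So the $\sqrt{k/\eps}$ term of Proposition \ref{prop-upper} is unconditionally tight for MFGA, up to a constant. The example also covers the norm-constrained algorithm of \cite{st}, since the constraint is never active.

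\newpage
\section*{Supplementary Material}

\paragraph{Proof of Proposition \ref{prop-upper}:}
Let $v_j$ be the empirical mean of $\phi_j^2$, so that $\sum_jv_j\le1$. Put $\Delta_t=F(\theta^{(t)})-F(\theta^\star)$. We first show that
\begin{equation}\label{opt}
\Delta_M\le 2k(\beta+\lambda M)/M^2.
\end{equation}
We may assume $\Delta_M>0$. Then all $\Delta_t$ are positive, so no gradient $\nabla F(\theta^{(t-1)})$ is zero. This gradient vanishes on the indices already selected, so the selected indices $j_1,\ldots,j_M$ are distinct. Let $g=\norm{\nabla F(\theta^{(t-1)})}_\infty$. Convexity, and smoothness along coordinate $j_t$, give
$$\Delta_{t-1}\le-\inn{\nabla F(\theta^{(t-1)}),\theta^\star}\le g\sqrt k,\qquad \Delta_{t-1}-\Delta_t\ge\frac{g^2}{2(\beta v_{j_t}+\lambda)}.$$
Hence $1/\Delta_t-1/\Delta_{t-1}\ge1/(2k(\beta v_{j_t}+\lambda))$. Summing over $t$ and applying the Cauchy--Schwarz inequality proves \eqref{opt}. By the choice of $M$, we get $\Delta_M\le3\lambda/2$. So $\theta^{(M)}$ and $\theta^\star$ both lie in the convex set $\mathcal S=\{\theta:F(\theta)\le\widehat R(\theta^\star)+2\lambda\}$.

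Let $Z=\sup_{\norm{\theta}_2\le3}[(R-\widehat R)(\theta)-(R-\widehat R)(\theta^\star)]$. Symmetrization, contraction, and the Rademacher bound for a Euclidean ball \cite{mrt} give $\E Z\le6G/\sqrt N$. Changing one sample changes $Z$ by at most $8G/N$. By McDiarmid's inequality, with probability at least $1-\eta$,
\begin{equation}\label{dev}
Z\le6G\big(1+\sqrt{\log(1/\eta)}\big)/\sqrt N\le\lambda.
\end{equation}
On this event, every $\theta\in\mathcal S$ with $\norm\theta_2\le3$ satisfies $R(\theta)-R(\theta^\star)+\frac\lambda2\norm\theta_2^2\le3\lambda$, and therefore $\norm\theta_2^2\le6$. Thus $\mathcal S$ has no point of norm $3$, and by convexity it lies in the open ball of radius $3$. The inequality then applies to $\theta^{(M)}$. \qed

\medskip
For the proof of Theorem \ref{thm-gap} we need three lemmas. Until the end of that proof, $\norm\cdot$ is the sum of the absolute entries of a vector or matrix, $\norm\cdot_{1\to1}$ is the $\ell_1$ operator norm, and logarithms are to base two.

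\begin{lemma}[\cite{guv}, Theorem 3.3]\label{lem-guv}
Let $h\ge2$ and $q$ be powers of two, and let $r,m\ge1$ be integers with $q\ge8rmh$. There are $\F_2$-linear maps $g_s:\F_2^r\to\F_q^m$, indexed by $s\in\F_q$ and computable in time $q^{O(1)}$, such that every $X\subset\F_2^r$ with $|X|\le h^m$ satisfies
$$|\{(s,g_s(w)):s\in\F_q,\ w\in X\}|\ge\tfrac78q|X|.$$
\end{lemma}
In \cite{guv}, $w$ is read as a polynomial of degree less than $r$ over $\F_q$. The map $g_s$ reduces $w,w^h,\ldots,w^{h^{m-1}}$ modulo a fixed irreducible polynomial of degree $r$, and evaluates the results at $s$. The expansion factor proved there is $q-(r-1)(h-1)m$. The maps are additive because $h$ is a power of the characteristic.

\begin{lemma}\label{lem-inv}
Let $q$ be a multiple of $8$, and let $H$ be a $0/1$ matrix with at most $q$ ones in each column. For a set $X$ of columns, let $\Gamma(X)$ be the set of rows in which some column of $X$ has a one.
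\begin{enumerate}
\item[(a)] If $|\Gamma(X)|\ge\frac58q|X|$ for all $X$, then $H$ has a left inverse $H^+$ with $\norm{H^+}_{1\to1}\le4/q$.
\item[(b)] If $|\Gamma(X)|\ge\frac78q|X|$ for all $X$, then for every set $J$ of rows there is a set $X'$ of at most $|J|$ columns such that $\norm{\rho_{\overline{X'}}}\le\frac4q\norm{(H\rho)_{\bar J}}$ for all $\rho$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem-inv}:}
(a) By Hall's theorem, we can give each column $5q/8$ of its rows, with no row given twice. Let $A$ average a vector over each of these sets, so that $\norm A_{1\to1}\le8/(5q)$. The matrix $AH$ has unit diagonal, and in each column its other entries are nonnegative and sum to at most $3/5$. Hence $\norm{(AH)^{-1}}_{1\to1}\le5/2$, and we take $H^+=(AH)^{-1}A$.

(b) Let $X'$ minimize $|\Gamma(X)\setminus J|-\frac58q|X|$. Comparison with the empty set gives $\frac14q|X'|\le|J|$. For $X$ disjoint from $X'$, comparison with $X\cup X'$ gives $|\Gamma(X)\setminus(J\cup\Gamma(X'))|\ge\frac58q|X|$. Apply (a) to the submatrix with rows outside $J\cup\Gamma(X')$ and columns outside $X'$. On these rows, $H\rho$ depends only on $\rho_{\overline{X'}}$. \qed

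\medskip
By repeating literals and clauses, we assume that every clause has three literals, and that $\ell$ is a power of two, sufficiently large in terms of $a$.

\begin{lemma}\label{lem-weak}
In quasi-polynomial time one can construct a power of two $W=2^{\Theta(\log^3\ell)}$, an integer $\kappa\in[W]$, and rational equations for a subspace $V\subset\R^I$ with $|I|\le2^{O(\log^5\ell)}$, such that:
\begin{enumerate}
\item If the formula is satisfiable, then $V$ contains a $0/1$ vector with exactly $\kappa$ ones.
\item Otherwise, $\norm z\le W\norm{z_{\bar J}}$ for all $z\in V$ and all $J\subset I$ with $|J|\le W^a$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem-weak}:}
\emph{Parameters.} Put $q=\ell^2$ and
$$k_0=q,\qquad k_j=q+2qk_{j-1},\qquad C_0=1,\qquad C_j=4k_j^2C_{j-1}.$$
Let $\kappa=k_{\log\ell}$, and let $W$ be the least power of two that is at least $(1+\kappa)C_{\log\ell}$. Since $q^{j+1}\le k_j\le(3q)^{j+1}$, we have $W=2^{\Theta(\log^3\ell)}$. Put $T=W^a$. Take $g_s$ from Lemma \ref{lem-guv} with $r=3\ell$, $h=2$ and $m=2\log T$. Its hypothesis holds for large $\ell$, and it applies to sets of size up to $T^2$.

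\emph{Hashes.} A vector $w\in\F_2^{3\ell}$ gives a value to each occurrence of a variable. Let $(Bw)_i=w_i+w_{i'}$, where $i'$ is the first occurrence of the variable at position $i$. Then $Bw=0$ exactly when $w$ is a consistent assignment. Let $\Omega=\F_q\times\F_q^{2m}$. Let $H$ be the $0/1$ matrix with rows indexed by $\Omega$ whose column $H_w$ has its $q$ ones at
$$(s,(g_s(w),g_s(Bw))),\qquad s\in\F_q.$$
Any set $X$ of at most $T^2$ columns has $|\Gamma(X)|\ge\frac78q|X|$. Define $\Phi:\R^{\Omega\times\Omega}\to\R^\Omega$ by
$$\Phi(U)_{(s,\xi)}=\sum_{\xi_1+\xi_2=\xi}U_{(s,\xi_1),(s,\xi_2)}.$$
Then $\norm{\Phi(U)}\le\norm U$, and linearity of the hashes gives $\Phi(H_wH_{w'}^\top)=H_{w+w'}$.

\emph{The tree.} Place the clauses at the leaves of a complete binary tree. For a leaf $u$, let $X_u$ consist of the seven vectors that are supported on the three positions of its clause and satisfy it. For a node $u$ whose children we call $1$ and $2$, let $X_u=X_1+X_2$. The summands have disjoint supports, so we identify $X_u$ with $X_1\times X_2$.

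To a node $u$ of height $j$ we attach an index set $I_u$, a subspace $V_u\subset\R^{I_u}$, and a $0/1$ matrix $E_u$ with columns indexed by $X_u$. The set $I_u$ contains a distinguished copy of $\Omega$, called its \emph{port}. Each column $E_{u,w}$ lies in $V_u$, has $k_j$ ones, and equals $H_w$ on the port. The full matrices $H$ and $E_u$ are used only in the analysis.

At a leaf, let $I_u=\Omega$ and $E_{u,w}=H_w$, and let $V_u$ be the span of these seven columns. At an internal node, a vector in $\R^{I_u}$ is a triple
$$z=(p,Y_1,Y_2)\in\R^\Omega\times\R^{I_1\times\Omega}\times\R^{\Omega\times I_2},$$
with port $p$. It belongs to $V_u$ if:
\begin{itemize}
\item every column of $Y_1$ lies in $V_1$, and every row of $Y_2$ lies in $V_2$;
\item the port rows of $Y_1$ and the port columns of $Y_2$ form the same matrix $U\in\R^{\Omega\times\Omega}$;
\item $p=\Phi(U)$.
\end{itemize}
The columns $E_{u,w+w'}=(H_{w+w'},\,E_{1,w}H_{w'}^\top,\,H_wE_{2,w'}^\top)$ have the stated properties.

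\emph{Claim.} Let $u$ have height $j$, and let $J\subset I_u$ with $|J|\le T$. There is a set $X'\subset X_u$ with $|X'|\le T$ such that, for every $z\in V_u$, some $\rho$ supported on $X'$ satisfies
\begin{equation}\label{claim}
\norm{z-E_u\rho}\le C_j\norm{z_{\bar J}}.
\end{equation}

At a leaf, take $X'=X_u$. At an internal node, write $C=C_{j-1}$, $k=k_{j-1}$ and $\tau=\norm{z_{\bar J}}$. Let $J_1$ index the rows of $Y_1$ that meet $J$, and let $J_2$ index the columns of $Y_2$ that meet $J$. Induction applied to $J_1,J_2$ gives sets $X_1',X_2'$ of size at most $T$, which do not depend on $z$. For $i=1,2$, restrict $E_i$ to the columns $X_i'$, and let $H_i$ be the same restriction of $H$. Applying \eqref{claim} to each column of $Y_1$ and each row of $Y_2$, we obtain matrices $A_1,A_2$ with
$$\norm{Y_1-E_1A_1}\le C\tau,\qquad\norm{Y_2-A_2E_2^\top}\le C\tau.$$
On the ports, these give $\norm{U-H_1A_1}\le C\tau$ and $\norm{U-A_2H_2^\top}\le C\tau$.

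Take left inverses from Lemma \ref{lem-inv}(a), and set $\rho=H_1^+U(H_2^+)^\top$. Since $H_i^+H_i=\mathrm{Id}$,
$$A_1-\rho H_2^\top=H_1^+(H_1A_1-U)+H_1^+(U-A_2H_2^\top)(\mathrm{Id}-H_2H_2^+)^\top.$$
We have $\norm{\mathrm{Id}-H_2H_2^+}_{1\to1}\le5$, so the right side has norm at most $24C\tau/q$. As $q\ge48$,
$$\norm{Y_1-E_1\rho H_2^\top}\le C\tau+24kC\tau/q\le kC\tau.$$
Symmetrically, $\norm{Y_2-H_1\rho E_2^\top}\le kC\tau$. Now view $\rho$ as a vector supported on $X_1'+X_2'$. Then $p-H\rho=\Phi(U-H_1\rho H_2^\top)$ also has norm at most $kC\tau$. Altogether, $\norm{z-E_u\rho}\le3kC\tau$.

It remains to reduce the support from $T^2$ to $T$. Apply Lemma \ref{lem-inv}(b) to the columns $X_1'+X_2'$ of $H$ and to the part of $J$ in the port of $u$. This gives a set $X'$ of size at most $T$, independent of $z$, with
$$\norm{\rho_{\overline{X'}}}\le\tfrac4q(\tau+kC\tau)\le kC\tau.$$
Deleting these entries changes $E_u\rho$ by at most $k_jkC\tau$. Since $(3k+k_jk)C\le C_j$, the claim follows.

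\emph{The root.} Call $(s,(\xi,\xi'))\in\Omega$ \emph{bad} if $\xi'\ne0$. Let $u$ be the root, put $I=I_u$, and let $V$ consist of the vectors in $V_u$ whose port vanishes at all bad positions. A satisfying assignment gives $w\in X_u$ with $Bw=0$, and then $E_{u,w}\in V$. This proves part 1.

If the formula is unsatisfiable, then $Bw\ne0$ for every $w\in X_u$. Lemma \ref{lem-guv}, applied to $\{0,Bw\}$, shows that $g_s(Bw)=0$ for at most $q/4$ values of $s$. Thus any set $X\subset X_u$ of at most $T$ columns of $H$ meets at least $(\frac78-\frac14)q|X|=\frac58q|X|$ bad rows. Given $z\in V$ and $J$, take $\rho$ from \eqref{claim}, and write $C=C_{\log\ell}$ and $\tau=\norm{z_{\bar J}}$. On the bad rows, $H\rho$ has norm at most $C\tau$. Lemma \ref{lem-inv}(a) gives $\norm\rho\le4C\tau/q\le C\tau$. Hence $\norm z\le C\tau+\kappa C\tau\le W\tau$, which is part 2.

Finally, $|\Omega|=q^{2m+1}=2^{O(\log^4\ell)}$ and $|I|\le(3|\Omega|)^{1+\log\ell}=2^{O(\log^5\ell)}$. The recursion writes the equations in time $2^{O(\log^5\ell)}$. \qed

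\paragraph{Proof of Theorem \ref{thm-gap}:}
Take $W,\kappa,V,I$ from Lemma \ref{lem-weak}. Put $T=W^a$, $D=\lceil\log|I|\rceil+1$ and $Q=W^D$, so that $\ell\le Q\le2^{O(\log^8\ell)}$. Identify $I$ with a subset of $\F_2^D$. Apply Lemma \ref{lem-guv} with $r=D$, $m=a$, $h=W$ and field size $q'=\ell W$, which is allowed because $\ell\ge8Da$. We obtain an alphabet $\Sigma$ of size $(\ell W)^{a+1}\le W^{a+2}$, and sets $\Gamma(i)\subset\Sigma$ of size $q'\le W^2$ for $i\in I$. The union of any $T$ of these sets has more than $T$ elements.

The system has a block of variables $z^\pi\in\R^I$ for each word $\pi$ over $\Sigma$ of length at most $D$. Its equations are
\begin{align}
&z^\pi\in V\ \text{ for all }\pi,\qquad z_i^{\pi\sigma}=z_i^\pi\ \text{ for }|\pi|<D,\ i\in I,\ \sigma\in\Gamma(i),\label{lift}\\
&\textstyle\sum_{i\in I}z_i^\emptyset=\kappa.\label{normalize}
\end{align}
There are at most $2|I||\Sigma|^D\le Q^{a+3}$ variables. We add variables fixed to zero until there are exactly $Q^{a+3}$. Equation \eqref{normalize} excludes the zero vector.

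Suppose the formula is satisfiable, and let $v\in V$ be a $0/1$ vector with $\kappa$ ones. Let $\Sigma_v$ be the union of the sets $\Gamma(i)$ with $v_i=1$. Set $z^\pi=v$ if all letters of $\pi$ lie in $\Sigma_v$, and $z^\pi=0$ otherwise. To check \eqref{lift}, let $\sigma\in\Gamma(i)$. If $v_i=0$, both sides vanish. If $v_i=1$, then $\sigma\in\Sigma_v$, and so $z^{\pi\sigma}=z^\pi$. The number of ones is at most $2\kappa(\kappa q')^D\le2W\cdot W^{3D}\le Q^4$.

Suppose the formula is unsatisfiable. We prove the following by induction on $j$. If a family $(z^\pi)_{|\pi|\le j}$ satisfies \eqref{lift} with $j$ in place of $D$, and $J\subset\Sigma^j\times I$ has size less than $T^j$, then
\begin{equation}\label{spread}
\sum_{(\pi,i)\in(\Sigma^j\times I)\setminus J}|z_i^\pi|\ge W^{-j}\norm{z^\emptyset}.
\end{equation}
For $j=0$ the set $J$ is empty, and equality holds. For $j\ge1$, let $\Lambda$ be the set of letters that begin the words of at least $T^{j-1}$ elements of $J$. Then $|\Lambda|<T$, so $I_\Lambda=\{i:\Gamma(i)\subset\Lambda\}$ has fewer than $T$ elements. Every $i\notin I_\Lambda$ has a letter $\sigma\in\Gamma(i)\setminus\Lambda$, and for this letter $z_i^\sigma=z_i^\emptyset$. By Lemma \ref{lem-weak},
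$$\sum_{\sigma\notin\Lambda}\norm{z^\sigma}\ge\sum_{i\notin I_\Lambda}|z_i^\emptyset|\ge\norm{z^\emptyset}/W.$$
For each $\sigma\notin\Lambda$, the induction hypothesis applies to the family $(z^{\sigma\pi})_{|\pi|\le j-1}$. Summing over these $\sigma$ proves \eqref{spread}. Now take $j=D$. Since $T^D=Q^a$ and $\norm{z^\emptyset}\ge\kappa\ge1$, part 2 follows. \qed

\paragraph{Proof of Theorem \ref{thm-main}:}
\emph{Parameters.} Fix an integer $a\ge\max\{2/\gamma,6/\delta\}$. Let $b\ge0$ be the largest integer with $b+4\le\gamma(b+2a+15)$, and put $\omega=b+2a+15$. Given a formula, compute $Q$, $n=Q^{a+3}$ and $\Ac$ from Theorem \ref{thm-gap}. We may assume that $Q$ exceeds any fixed constant. If $\Ac$ is empty, reject. Otherwise set
$$t=Q^b,\qquad d=tn,\qquad k=tQ^4,\qquad\eps=Q^{-\omega}=\frac1{tQ^9n^2}.$$
Then $d\le1/\eps$ and $k\le\eps^{-\gamma}$. Maximality of $b$ gives $\gamma\omega<b+5$, and we have $\delta\omega\ge11$. The learner's budget of features is therefore
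\begin{equation}\label{budget}
\eps^{-(1+\gamma)/2+\delta}\le Q^{a+b+10-\delta\omega}\le tQ^{a-1}.
\end{equation}

\emph{A certificate of satisfiability.} Let $\Ac^t\subset\R^d$ be the product of $t$ copies of $\Ac$. For $J\subset[d]$, put $\Delta(J)=\min_{z\in\Ac^t}\norm{z_{\bar J}}_2^2$. This is a rational least-squares value and can be computed exactly. Call $J$ a \emph{certificate} if
$$|J|\le tQ^a/2\qquad\text{and}\qquad\Delta(J)<\frac t{2Q^2n}.$$
An unsatisfiable formula has no certificate. Indeed, at least $t/2$ copies contain fewer than $Q^a$ elements of $J$. By Theorem \ref{thm-gap} and the Cauchy--Schwarz inequality, each of them contributes at least $1/(Q^2n)$ to $\Delta(J)$.

\emph{The learning problem.} Write $\Ac^t=z^0+\Vc$, with $z^0$ rational and $\Vc$ a linear subspace. Since $0\notin\Ac$, we have $\Vc^\perp\ne\{0\}$. Draw $x$ uniformly from the unit sphere of $\Vc^\perp$, and generate labels from
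$$f^\star(x)=\frac{\inn{z^0,x}}{Q\sqrt k}.$$
Sampling does not require a satisfying assignment: we project a Gaussian vector onto $\Vc^\perp$ and normalize it. With sufficiently many bits, still quasi-polynomial in $\ell$, the simulated samples can be coupled to be valid roundings of exact samples, except with probability $o(1)$.

Assume from now on that the formula is satisfiable. Then $\Ac^t$ contains a $0/1$ vector $z^\star$ with at most $k$ ones, and $\inn{z^0,x}=\inn{z^\star,x}$ on $\Vc^\perp$. So $|f^\star(x)|\le1$, and $f^\star$ has coefficients $z^\star/(c_1Q\sqrt k)$ on the first-order features. These have norm at most one, and the learner's guarantee applies.

\emph{Accurate predictors reveal certificates.} We show that every function $f$ of $x_J$ satisfies
\begin{equation}\label{junta}
R(f)-R(f^\star)\ge\frac{\Delta(J)}{18Q^2kd}.
\end{equation}
Let $w$ be the projection of $z^0$ onto the orthogonal complement of $\Vc+\mathrm{span}\{e_i:i\in J\}$. Then $\norm w_2^2=\Delta(J)$, and we may assume $w\ne0$. Let $x'=x-2\inn{w,x}w/\norm w_2^2$. Since $w\in\Vc^\perp$, the vectors $x$ and $x'$ have the same law. Since $w_J=0$, we have $f(x')=f(x)$. Also $\inn{z^0,x-x'}=2\inn{w,x}$. Therefore
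$$\E(f^\star(x)-f(x))^2\ge\tfrac14\E(f^\star(x)-f^\star(x'))^2=\frac{\norm w_2^2}{Q^2k\dim\Vc^\perp}\ge\frac{\Delta(J)}{Q^2kd}.$$
This proves \eqref{junta} for quadratic loss. For logistic loss, the excess risk is an expected Kullback--Leibler divergence, which by Pinsker's inequality is at least $2\E(\psi(f^\star)-\psi(f))^2$. The same reflection, with $\psi'\ge1/6$ on $[-1,1]$, gives \eqref{junta}.

Suppose the learner succeeds and returns $\theta$. Delete the features with $|S_j|>r$ from $f_\theta$, and call the result $f$. By Assumption \ref{A3},
$$|f_\theta(x)-f(x)|\le\norm\theta_2\sqrt{c_22^{-r}}\le\eps$$
for a suitable $r=O(\log(1/\eps))=O(\log Q)$. For either loss, $f$ has excess risk at most $4\eps$. Let $J$ be the union of the sets $S_j$ of its features. By \eqref{budget} and \eqref{junta}, for large $Q$,
$$|J|\le rtQ^{a-1}\le tQ^a/2,\qquad\Delta(J)\le72Q^2kd\eps=\frac{72t}{Q^3n}<\frac t{2Q^2n}.$$
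So $J$ is a certificate.

The algorithm for 3-SAT runs the learner up to its time bound, forms $J$ from the output if there is one, and accepts exactly when $J$ is a certificate. It never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3-o(1)$. Since $1/\eps$ is quasi-polynomial in $\ell$, so is the running time. \qed

\paragraph{Proof of Proposition \ref{prop-ex}:}
By the Chernoff and union bounds, with the stated probability every $i\in[2M]$ has empirical frequency at least $1/(4M)$. Call the last $2M$ features \emph{decoys}, and suppose that only decoys have been selected so far. The objective then separates over $i$. The prediction on type $i$ lies in $[0,\tau]$, and it is zero if decoy $i$ has not been selected.

For each of the first $k$ features, the partial derivative has magnitude at most $2\tau^2/\sqrt k=\tau/(5M)$. For an unselected decoy, it has magnitude at least $2\tau\sqrt{1-\tau^2}/(4M)\ge\tau/(4M)$. The next selection is thus a new decoy. After $M$ steps, half of the types still receive prediction zero, so the excess risk is at least $\tau^2/2=k/(200M^2)$. Each coefficient lies in $[0,2\tau]$, so every iterate has squared norm at most $4\tau^2M\le1/25$. \qed

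\end{document}
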